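\documentclass[11pt,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bG}{\mathbf G}
\newcommand{\hG}{\widehat G}
\newcommand{\hR}{\widehat R}
\newcommand{\tU}{\widetilde U}
\newcommand{\tV}{\widetilde V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\head}[1]{\medskip\noindent{\bfseries #1}}

\begin{document}

\title{\sffamily Finite Sample Spectral Theory of Random Matrices
Applied to Signal Detection with Dependent and Nonstationary
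Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Silverstein and Combettes showed that, for independent and
identically distributed snapshots, the eigenvalue distribution of
the sample covariance matrix of a large array is close to a
nonrandom one. This theorem is extended here, with an error bound
of optimal order, to $p\times n$ data matrices
$X=S+\sum_{l=1}^L\Gamma_lZ\Theta_l$, in which $S$, $\Gamma_l$, and
$\Theta_l$ are arbitrary nonrandom matrices. The $N$ columns of $Z$
are independent and centered, their covariance matrices may differ
but lie between two fixed positive multiples of the identity, and
their quadratic forms obey a variance bound of fourth moment type.
With high probability, the number of eigenvalues of $XX^*/n$ above
every threshold is within $O(\log(n+N))$ of its predicted value.
The constant depends only on $L$ and on the bounds placed on $Z$.
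The limiting density need not be regular and the dimensions need
not be comparable. The model includes deterministic waveforms,
temporal correlation, multipath with a bounded number of delays,
and moving sources of bounded strength. A weaker bound is proved
for independent entries with only two moments.
\end{abstract}

\section{Introduction}

The number of sources seen by an array of $p$ sensors is commonly
estimated by counting the large eigenvalues of the sample
covariance matrix $\hR$ of $n$ snapshots. When $p$ and $n$ are of
the same order, this count has to be interpreted through random
matrix theory. Silverstein and Combettes \cite[Theorem~3]{SC}
proved that the empirical distribution function (d.f.) $F^{\hR}$ of
the eigenvalues is then close to a nonrandom d.f. $F$, and they
based detection on the splitting of the support of $F$. Their
theorem gives no rate. It also requires centered, independent, and
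identically distributed (i.i.d.) snapshots, which rules out
deterministic waveforms, echoes, and moving sources.

Nonrandom approximations have since been found for noncentered data
\cite{DS,HLN}, for snapshots with unequal covariance matrices
\cite{WCDS}, and for linear time series \cite{LAP}; see \cite{SV}
for a general construction. Less is known about the error
$p\sup_x|F^{\hR}(x)-F(x)|$, which is the number of miscounted
eigenvalues. For white data with light tails it is at most a power
of $\log n$ \cite{GT}. For the Laguerre unitary ensemble it has the
exact order $\log n$ \cite{LY}, as it does in the bulk for Wigner
matrices \cite{BLZ}. For a general covariance matrix, a polynomial
bound is given in \cite{BHZ}, and dimension-free estimates at
mesoscopic scales in \cite{Ch}. Errors of order $n^\varepsilon$
follow from optimal local laws. Such laws are available for
snapshots with a common covariance matrix \cite{FMPW,KY,MM}, for
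independent entries with a variance profile \cite{AEK}, near an
edge for separable and noncentered models \cite{HHB,Ya}, and for
certain polynomials in Wigner matrices \cite{EKN}. They typically
assume bounded coefficient matrices and high moments, and they
apply to those parts of the spectrum where the equation defining
$F$ is suitably regular.

The purpose of this paper is to prove a logarithmic bound, over the
whole spectrum, for snapshots that may be noncentered, dependent,
and nonstationary at the same time. The data are an arbitrary
nonrandom matrix plus a bounded number of space-time filtered
versions of one innovation matrix. The innovations are independent
vectors with comparable covariance matrices and a fourth moment
bound; the filters are unrestricted. To our knowledge, no bound of
this order has been published for any of the noncentered,
dependent, or nonstationary models just mentioned.

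Section~\ref{sec:2} contains the underlying result on random
matrices. The improved form of \cite[Theorem~3]{SC} is stated and
specialized in Section~\ref{sec:3}, and its sharpness is examined
in Section~\ref{sec:4}. Section~\ref{sec:5} concludes. The proofs
are collected in the Appendix (Section~\ref{sec:6}).

\section{Spectral Theory of Random Matrices}
\label{sec:2}

The operator, trace, and Hilbert--Schmidt norms are written
$\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$, the Euclidean norm
$|\cdot|$, and the supremum norm of a function $\|\cdot\|_\infty$.
The $e_j$'s are the canonical basis vectors, and
$\Im X=(X-X^*)/(2\imath)$. Inequalities between Hermitian matrices
refer to the usual order, and $X>0$ means that $X$ is positive
definite. A random variable is standardized if it has mean 0 and
variance 1.

Let $Z=[z_1\ \cdots\ z_N]$ be a complex $m\times N$ matrix with
independent centered columns, and put $R_j=\EE z_jz_j^*$. Our two
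hypotheses are that, for some $\chi\geq1$ and $\kappa\geq1$ and for
every $j$,
\begin{equation}
\label{A1}
\chi^{-1}I_m\leq R_j\leq\chi I_m
\end{equation}
and
\begin{equation}
\label{A2}
(\forall T\in\CC^{m\times m})\quad
\EE\,|z_j^*Tz_j-\tr R_jT|^2\leq\kappa\|T\|_2^2 .
\end{equation}
The $R_j$'s need not commute, and the coordinates of $z_j$ may be
dependent. If $z_j=T_j\xi_j$, where $T_j$ is nonrandom and the
entries $\xi_{ij}$ of $\xi_j$ are independent and standardized,
then expanding the square shows that \eqref{A1} implies \eqref{A2}
with
\begin{equation}
\label{kap}
\kappa=\chi^2\max\big\{2,\ \max\nolimits_{i,j}\EE|\xi_{ij}|^4\big\}.
\end{equation}

The nonrandom approximation is defined by free probability, as in
\cite{SV}; see \cite{MS} for the terminology. Let $\mathcal A$ be a
von Neumann algebra with a faithful normal tracial state $\tau$,
containing $*$-free standard circular elements $c_{ij}$. Set
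$\mathbf z_j=R_j^{1/2}[c_{1j}\ \cdots\ c_{mj}]^\top$ and
$\mathbf Z=[\mathbf z_1\ \cdots\ \mathbf z_N]$. Matrices over
$\mathcal A$ are printed in boldface and carry the trace
$\Tr=\tr\otimes\tau$. For self-adjoint $\mathbf X$, let
\begin{equation}
\cN(\mathbf X)=\Tr 1_{]-\infty,0]}(\mathbf X).
\end{equation}
For an ordinary Hermitian matrix this is the number of nonpositive
eigenvalues. We shall use the following known result.

\head{Theorem 1} \cite{HT,HRS}.
Let $\bH$ be a self-adjoint $d\times d$ matrix whose entries are
linear combinations of the $c_{ij}$'s and their adjoints, and let
$\cS[X]=(\mathrm{id}\otimes\tau)(\bH X\bH)$ for
$X\in\CC^{d\times d}$. If $Q\in\CC^{d\times d}$ and $\Im Q<0$, then
$M=(\mathrm{id}\otimes\tau)(Q+\bH)^{-1}$ is the unique solution of
$M=(Q-\cS[M])^{-1}$ with $\Im M>0$.

\medskip
Now fix integers $L\geq1$ and $d_0\geq0$, and consider the matrix
of order $d=Lm+LN+d_0$
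\begin{equation}
\label{H}
H=\begin{bmatrix}0&I_L\otimes Z&0\\ I_L\otimes Z^*&0&0\\0&0&0
\end{bmatrix}.
\end{equation}
Let $\bH$ be obtained from $H$ by substituting $\mathbf Z$ for $Z$.

\head{Theorem 2.}
Suppose that \eqref{A1} and \eqref{A2} hold. There are constants
$c,C>0$, depending only on $L$ and $\chi$, such that, for every
nonrandom Hermitian $d\times d$ matrix $A$,
\begin{equation}
\label{thm2}
\EE\exp\big(c\,|\cN(A+H)-\cN(A+\bH)|\big)\leq(2+N/\kappa)^{C\kappa}.
\end{equation}

The proof replaces the columns of $\mathbf Z$ by those of $Z$ in a
random order. Replacing a fixed proportion of the remaining columns
is shown to change $\cN$ by $O(\kappa)$, and about $\log N$ such
rounds are needed. Since $\cN$ is invariant under congruence, the
coordinates can be changed before each round. They are chosen by a
variational principle, and this choice takes the place of
regularity assumptions.

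Several ingredients are borrowed. Lindeberg's replacement method is
used in operator-valued free probability in \cite{BM}, and
interpolation between a random matrix and its free counterpart in
\cite{BBH}. Martingale arguments for resolvents appear in
\cite{SW}, and in \cite{CM} with one sample added at a time.
Regarding an approximate solution of the equation in Theorem~1 as
the exact solution for a nearby $Q$ is a device from \cite{HT}. The
variational principle is similar in spirit to operator scaling
\cite{Gu}.

\section{Application to Signal Detection}
\label{sec:3}

\subsection{Description of the Problem and Assumptions}

Let the $n$ snapshots be the columns of the $p\times n$ matrix $X$,
so that $\hR=XX^*/n$. In \cite{SC}, $X=BV+\sigma W$, where $B$ is
$p\times q$, $q<p$ is the number of sources, and $V$ and $W$ have
i.i.d. standardized entries with a common law. We assume instead
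that
\begin{equation}
\label{model}
X=S+\sum_{l=1}^L\Gamma_lZ\Theta_l ,
\end{equation}
where $Z$ is as in Section~\ref{sec:2}, and $S$, $\Gamma_l$, and
$\Theta_l$ are arbitrary nonrandom matrices of sizes $p\times n$,
$p\times m$, and $N\times n$. Thus $\Gamma_l$ acts across sensors
and $\Theta_l$ across time. Random coefficients independent of $Z$
are handled by conditioning.

Let $\mathbf X$ be given by \eqref{model} with $\mathbf Z$ in place
of $Z$, and let
$F(x)=p^{-1}\Tr 1_{]-\infty,x]}(\mathbf X\mathbf X^*/n)$. This d.f.
can be computed from the first two moments of the data. Indeed, put
$X_0=X-S$ and let $\Im\zeta>0$. By Theorem~1, the equation
\begin{equation}
\label{dyson}
\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}^{-1}
=\begin{bmatrix}
-\zeta I_p-n^{-1}\EE X_0M_{22}X_0^*&n^{-1/2}S\\
n^{-1/2}S^*&-\zeta I_n-n^{-1}\EE X_0^*M_{11}X_0
\end{bmatrix}
\end{equation}
has a unique solution with positive definite imaginary part, and
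$\int(x-\zeta^2)^{-1}dF(x)=\tr M_{11}/(p\zeta)$.

\subsection{General Analysis}

Our main result is the following.

\head{Theorem 3.}
Let $X$ be given by \eqref{model}, and suppose that \eqref{A1} and
\eqref{A2} hold. There is a constant $C$, depending only on $L$ and
$\chi$, such that, for every $t\geq0$, with probability at least
$1-e^{-t}$,
\begin{equation}
\label{main}
p\,\|F^{\hR}-F\|_\infty\leq
C\Big(\kappa\log\Big(2+\frac{n+N}{\kappa}\Big)+t\Big).
\end{equation}

There is no restriction on $p$, $n$, $m$, and $N$, or on the norms,
ranks, and singular vectors of the coefficient matrices. In
particular, $F$ may have atoms, cusps, and any number of
arbitrarily narrow gaps. The explicit dependence on $\kappa$ allows
us to return to the moment hypothesis of \cite{SC}.

\head{Proposition 1.}
Let $X$ be given by \eqref{model} with $z_j=T_j\xi_j$, where the
$T_j$'s are nonrandom, the $\xi_{ij}$'s are independent and
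standardized, and \eqref{A1} holds. Let $n_*\geq3$ be an upper
bound for $n$, $N$, and the lengths of the $\xi_j$'s, and put
\begin{equation}
\delta=\max\nolimits_{i,j}
\EE\big[|\xi_{ij}|^2\min\{1,|\xi_{ij}|^2/n_*\}\big].
\end{equation}
Then, for every $t\geq0$, with probability at least $1-2e^{-t}$,
\begin{equation}
\label{two}
p\,\|F^{\hR}-F\|_\infty\leq C\big(n_*\delta\log(2+1/\delta)+t\big),
\end{equation}
where $C$ depends only on $L$ and $\chi$.

\medskip
Suppose that $L$ and $\chi$ are fixed and that $n_*/p$ is bounded.
If the $\xi_{ij}$'s have a fixed common law, then
$\delta\to0$ as $n_*\to+\infty$. Hence
$\|F^{\hR}-F\|_\infty\to0$ in probability, uniformly over the
coefficient matrices. If that law has a finite moment of order
$r\in\left]2,4\right]$, the rate is $O(p^{1-r/2}\log p)$.

For detection, \eqref{main} says that the number of eigenvalues of
$\hR$ above a threshold $x$ equals $p(1-F(x))$ up to a logarithmic
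error, even if $x$ is chosen from the data. When the support of $F$
splits and its upper part has mass $q/p$, any threshold in the gap
therefore recovers $q$ to this accuracy, however narrow the gap may
be. Theorem~3 does not assert that the count is exact. For a fixed
gap and i.i.d. snapshots, that stronger property is the subject of
\cite{BS}.

\subsection{Specific Cases}

Consider first the setting of \cite{SC}, in which $L=1$, $S=0$,
$\Gamma_1=[B\ \ \sigma I_p]$, $\Theta_1=I_n$, and $Z$ is formed by
stacking $V$ and $W$. Put $R=BB^*+\sigma^2I_p$. For $\zeta$ in the
open first quadrant, \eqref{dyson} is solved by the block diagonal
matrix with $M_{11}=-\zeta^{-1}(I_p+aR)^{-1}$ and
$M_{22}=\zeta aI_n$, where $a$ is the Stieltjes transform
determined by the Marchenko--Pastur equation
\begin{equation}
\zeta^2=-\frac1a+\frac1n\tr R(I_p+aR)^{-1}.
\end{equation}
Thus $F$ is the d.f. of \cite[Theorem~3]{SC}. The choice
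$\Gamma_1=R^{1/2}$ gives the same $F$ and covers the auxiliary
matrix $\hR'$ of that theorem. Proposition~1 therefore contains its
approximation statement, under the same moment hypothesis. The
following situations are outside its scope.

\begin{enumerate}
\item[(i)] \emph{Arbitrary waveforms.} Let $X=S+\sigma W$, where
the signal matrix $S$ is only assumed to be independent of $W$.
Theorem~3 applies conditionally on $S$, and $F$ is the d.f. studied
in \cite{DS}.
\item[(ii)] \emph{Temporal correlation.} The model
$X=BV\Theta_1+\Gamma W\Theta_2$ has $L=2$. It allows the sources
and the noise to have unrelated temporal covariances, and the noise
to have any spatial covariance.
\item[(iii)] \emph{Multipath.} If the snapshot at time $j$ is
$\sum_{l=1}^LB_lV(j-l+1)+\sigma W(j)$, then \eqref{model} holds
with $N=n+L-1$ and shift matrices $\Theta_l$. The $B_l$'s are
arbitrary.
\item[(iv)] \emph{Moving sources.} If the snapshot at time $j$ is
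$B_jV(j)+\sigma W(j)$, take $L=1$ and let $z_j$ be this snapshot
divided by $\sigma$. Then \eqref{A1} holds with
$\chi=1+\max_j\|B_j\|^2/\sigma^2$, whatever the trajectories.
\end{enumerate}

In each case, if the entries of $V$ and $W$ have a finite fourth
moment and $L$ and $\chi$ stay bounded, then
$\|F^{\hR}-F\|_\infty=O(p^{-1}\log n)$ with probability at least
$1-n^{-2}$.

\section{Sharpness of the Results}
\label{sec:4}

The logarithm in \eqref{main} cannot be replaced by a function of
smaller order. Indeed, a square matrix $X=Z$ with i.i.d. complex
Gaussian entries gives the Laguerre unitary ensemble, for which the
left-hand side of \eqref{main} is of order $\log n$ with
probability tending to one \cite{LY}. The next proposition concerns
the hypotheses.

\head{Proposition 2.} Let $p=n$.
\begin{enumerate}
\item[(i)] Let $X$ be diagonal with i.i.d. standard complex
Gaussian entries. There is a $c>0$ such that, for $n$ large and
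every nonrandom d.f. $G$, $p\|F^{\hR}-G\|_\infty\geq c\sqrt n$ with
probability at least $1/2$.
\item[(ii)] Let $X=Z$ have i.i.d. standardized entries with
$\PP(|Z_{11}|>s)\sim c_0s^{-r}$ as $s\to+\infty$, where $c_0>0$ and
$2<r<4$. There is a $c>0$ such that
$p\|F^{\hR}-F\|_\infty\geq cn^{2-r/2}$ with probability tending to
one.
\end{enumerate}

The matrix in (i) satisfies every hypothesis of Theorem~3 with
$L=1$, except the lower bound in \eqref{A1}. It satisfies all of
them with $L=n$. So that lower bound cannot be dropped, and the
constant must depend on $L$. In (ii), $\delta$ is of order
$n^{1-r/2}$. Hence \eqref{two} is sharp up to its logarithmic
factor, and no moment of order less than four suffices for a
logarithmic error.

\section{Conclusion}
\label{sec:5}

The eigenvalue counts on which large array detection rests remain
predictable when the snapshots are neither independent nor
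identically distributed. For the model \eqref{model}, under
\eqref{A1} and \eqref{A2}, they are determined by the first two
moments of the data up to a logarithmic error, which is the order
already present for white Gaussian noise. We have not tried to
evaluate the constant, and its best dependence on $L$ and $\chi$ is
left open.

\section{Appendix: Proofs}
\label{sec:6}

Below, $c$, $C$, and the constants implied by $O(\cdot)$ depend
only on $L$ and $\chi$, and may change from line to line. The
letters $U$, $V$, $W$, and $X$ are given new meanings until the
proof of Theorem~2 is complete.

\head{Notation and elementary facts.}
As in \eqref{H}, write
$\CC^d=(\CC^L\otimes\CC^m)\oplus(\CC^L\otimes\CC^N)\oplus\CC^{d_0}$.
Objects defined on one summand are extended by zero. We shall need
weights $\nu=\diag(\nu_1,\ldots,\nu_L)>0$. Define
\begin{equation}
V_j=\nu^{-1/2}\otimes z_j,\qquad U_j=I_L\otimes e_j,\qquad
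H_j=V_jU_j^*+U_jV_j^*,
\end{equation}
where the $L$ columns of $V_j$ lie in the first summand and those
of $U_j$ in the second. Define $\bH_j$ in the same way from
$\mathbf z_j$. For $J\subset\{1,\ldots,N\}$, let $H_J$ and $\bH_J$
be the sums over $j\in J$. If $\nu=I_L$ and $J=\{1,\ldots,N\}$,
these are $H$ and $\bH$.

For $X\in\CC^{d\times d}$, let $X^{lk}$ be the $m\times m$ blocks
of its compression to the first summand, and introduce the
$L\times L$ matrices
\begin{equation}
u_j(X)=U_j^*XU_j,\qquad v_j(X)=[\tr R_jX^{lk}]_{l,k},\qquad
\rho(X)=[\tr X^{lk}]_{l,k},
\end{equation}
as well as $u_J=\sum_{j\in J}u_j$. These maps are positive, and
$v_j(X)\geq\chi^{-1}\rho(X)$ for $X\geq0$. The map associated with
$\bH_J$ in Theorem~1 is $\cS_J=\sum_{j\in J}\cS_j$, where
\begin{equation}
\label{Sj}
\cS_j[X]=\big(\nu^{-1/2}u_j(X)\nu^{-1/2}\big)\otimes R_j
+U_j\nu^{-1/2}v_j(X)\nu^{-1/2}U_j^* .
\end{equation}
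For nonrandom $X$, the two terms are $\EE[V_ju_j(X)V_j^*]$ and
$U_j\EE[V_j^*XV_j]U_j^*$. The bilinear form $\tr X\cS_j[X']$ is
symmetric.

The number $\cN(\mathbf X)$ is the largest trace of a projection
$\mathbf P$ with $\mathbf P\mathbf X\mathbf P\leq0$. As for
ordinary matrices, it follows that $\cN$ is invariant under
congruence by an invertible element, and that it changes by at most
$k$ if only $k$ rows and the corresponding columns are altered. In
particular,
\begin{equation}
\label{rank}
\text{replacing $\bH_j$ by $H_j$ changes $\cN$ by at most $L$.}
\end{equation}
If $Y=-\Im X$ is positive and invertible, then, for matrices and
operators alike,
\begin{equation}
\label{ward}
\Im X^{-1}=X^{-1}Y(X^{-1})^*=(X^{-1})^*YX^{-1},\qquad
\|Y^{1/2}X^{-1}Y^{1/2}\|\leq1 .
\end{equation}

For $\Im Q<0$, define, with the principal logarithm,
\begin{equation}
M_J(Q)=(\mathrm{id}\otimes\tau)(Q+\bH_J)^{-1},\qquad
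\Psi_J(Q)=\Tr\log(Q+\bH_J).
\end{equation}
These functions are holomorphic. With $M=M_J(Q)$, we have
$d\Psi_J=\tr(M\,dQ)$ and
\begin{equation}
\label{psi}
\Psi_J(Q)=\tr\log M^{-1}+\tfrac12\tr M\cS_J[M].
\end{equation}
Indeed, by Theorem~1 both sides have the same differential, and
their difference tends to 0 along $Q=-\imath sI$ as $s\to+\infty$.

Write $Q=A-\imath\cE$ with $A$ Hermitian and $\cE>0$, and let $\mu$
be the spectral measure, with respect to $\Tr$, of
$\cE^{-1/2}(A+\bH_J)\cE^{-1/2}$. Then
\begin{equation}
\label{mu}
\tr\cE M=\int\frac{d\mu(\lambda)}{\lambda-\imath},\qquad
\Im\Psi_J(Q)=\int\arg(\lambda-\imath)\,d\mu(\lambda).
\end{equation}
The second identity holds because the derivative in $s$ of
$\Tr\log(\cE^{-s}(Q+\bH_J)\cE^{-s})$ is real. If
$\phi=\operatorname{arccot}|\lambda|$, then
\[
\Big|\pi1_{]-\infty,0]}(\lambda)+\arg(\lambda-\imath)
+\frac{\lambda}{1+\lambda^2}\Big|
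=\phi-\sin\phi\cos\phi\leq\pi\sin^2\phi=\frac{\pi}{1+\lambda^2}.
\]
Integration against $\mu$ yields
\begin{equation}
\label{count}
\big|\pi\cN(A+\bH_J)+\Im\Psi_J(Q)+\Re\tr\cE M\big|
\leq\pi\,\Im\tr\cE M .
\end{equation}

Finally, given $J$, $\nu$, and a number $K\geq1$, let $P_l$ be the
projection onto $e_l\otimes\CC^m$ and $\Pi_l$ the projection onto
$(e_l\otimes\CC^m)\oplus(e_l\otimes\CC^J)$. Set
\begin{equation}
\Pi=\sum_l\Pi_l,\qquad\Omega=\sum_l\frac{K}{\nu_l}\Pi_l,\qquad
\beta(x)=\nu^{-1/2}(KI_L+x)\nu^{-1/2}\quad(x\in\CC^{L\times L}).
\end{equation}

The proof of Theorem~2 rests on three lemmas. The first chooses the
coordinates.

\head{Lemma 1.}
Start with the weights $I_L$. Let $A$ be Hermitian and $K\geq1$,
and suppose that $\log|\lambda|$ is integrable with respect to the
spectral measure of $A+\bH_J$. Then there are an invertible matrix
$\cD$, weights $\nu$, and $\eta_0>0$ with the following properties.
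For $j\in J$, $\cD H_j\cD^*$ and $\cD\bH_j\cD^*$ are the matrices
$H_j$ and $\bH_j$ with weights $\nu$. For these weights,
$\cE=\Omega+\eta_0(I-\Pi)$ and $M=M_J(\cD A\cD^*-\imath\cE)$
satisfy
\begin{equation}
\label{tuned}
\|\beta(\rho(\Im M))-I_L\|\leq\frac1K,\qquad
\|\beta(u_J(\Im M))-I_L\|\leq\frac1K,\qquad
\Im\tr\cE M\leq CK .
\end{equation}

\head{Proof.}
For $L\times L$ matrices $\eta,\eta'>0$ and a number $\eta_0>0$,
let $\cE_0$ equal $\eta\otimes I$ on $\CC^L\otimes\CC^m$,
$\eta'\otimes I$ on $\CC^L\otimes\CC^J$, and $\eta_0I$ on the other
coordinates. Put $M_0=M_J(A-\imath\cE_0)$ and
\[
\Phi(\eta,\eta',\eta_0)=\Re\Psi_J(A-\imath\cE_0)
+\tr\eta\eta'-K\log\det\eta\eta' .
\]
The first term has differential $\tr(\Im M_0\,d\cE_0)$, so it is
nondecreasing in $\cE_0$. Comparison with a small multiple of $I$
shows that it is at least the integral of $\log|\lambda|$ in the
statement. The rest of $\Phi$ is bounded below because $\eta\eta'$
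has positive eigenvalues. Thus $\Phi$ is bounded below.

Give each of the three cones its complete Riemannian metric
$\|\eta^{-1/2}d\eta\,\eta^{-1/2}\|_2$. There is a point where the
gradient of $\Phi$ has norm at most 1, since otherwise steepest
descent at unit speed would drive $\Phi$ to $-\infty$. At that
point, $\eta_0\tr(I-\Pi)\Im M_0\leq1$, and both
\begin{equation}
\label{crit}
\eta^{1/2}\big(\rho(\Im M_0)+\eta'\big)\eta^{1/2}
\quad\text{and}\quad
\eta'^{1/2}\big(u_J(\Im M_0)+\eta\big)\eta'^{1/2}
\end{equation}
are within 1 of $KI_L$ in norm. Hence
$\Im\tr\cE_0M_0\leq2L(K+1)+1$.

Define $\nu$ by a singular value decomposition
$K\eta^{-1/2}\eta'^{-1/2}=O\nu^{1/2}O'^*$, and put
\[
\gamma=K^{1/2}\nu^{-1/2}O^*\eta^{-1/2},\qquad
\gamma'=K^{1/2}\nu^{-1/2}O'^*\eta'^{-1/2}.
\]
Let $\cD$ equal $\gamma\otimes I$, $\gamma'\otimes I$, and $I$ on
the three subspaces above. Since $\gamma\gamma'^*=\nu^{-1/2}$, the
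matrices $H_j$ and $\bH_j$ transform as claimed. Moreover,
$\cD\cE_0\cD^*=\cE$ and $M=(\cD^*)^{-1}M_0\cD^{-1}$, so that
$\tr\cE M=\tr\cE_0M_0$. Since
$O^*\eta^{1/2}\eta'\eta^{1/2}O=K^2\nu^{-1}$, conjugating the first
matrix in \eqref{crit} by $O$ gives $K\beta(\rho(\Im M))$. In the
same way, conjugating the second by $O'$ gives
$K\beta(u_J(\Im M))$. This proves \eqref{tuned}.

\medskip
The second lemma measures the effect of replacing one column.

\head{Lemma 2.}
There is a constant $C_0=C_0(L,\chi)$ with the following property.
Let $K\geq C_0$, let $\nu$ be any weights, and let $Q$ be nonrandom
with $\Im Q<0$. Suppose that $M=M_J(Q)$ satisfies
\begin{equation}
\label{bal}
-\Im Q\geq\tfrac12\Omega,\qquad
\tfrac16I_L\leq\beta(\rho(\Im M))\leq6I_L,\qquad
\tfrac16I_L\leq\beta(u_J(\Im M))\leq6I_L .
\end{equation}
Then the variables
$\Delta_j=\Im\big(\Psi_{J\smallsetminus\{j\}}(Q+H_j)-\Psi_J(Q)\big)$,
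$j\in J$, satisfy
\begin{equation}
\label{step}
|\Delta_j|\leq\pi L\qquad\text{and}\qquad
\sum_{j\in J}\big(|\EE\Delta_j|+\EE\Delta_j^2\big)\leq C\kappa .
\end{equation}

\head{Proof.}
By \eqref{rank}, the d.f.'s of the two measures $\mu$ associated
with $\Delta_j$ through \eqref{mu} differ by at most $L$. Since
$\arg(\lambda-\imath)$ has total variation $\pi$, we get
$|\Delta_j|\leq\pi L$. The second bound takes five steps.

\emph{Step 1: bounds on $M$.}
By \eqref{bal}, $\nu_l\geq K/6$ and $\tr\Pi_l\Im M\leq12\nu_l$. By
Theorem~1, \eqref{A1}, \eqref{Sj}, and \eqref{bal},
\begin{equation}
\label{coer}
-\Im M^{-1}\geq\tfrac12\Omega+\cS_J[\Im M]\geq(12\chi)^{-1}\Pi .
\end{equation}
Every perturbation below is supported on the range of $\Pi$, so the
resolvent identities that we use remain valid after compression to
that range. \emph{Inside norms and products, $M$ and the resolvents
$\hG$ and $G$ defined below stand for these compressions.} Inverses
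and logarithms refer to the full matrices.

Fix $j\in J$, and write $J'=J\smallsetminus\{j\}$, $U=U_j$, and
$V=V_j$. Let $f_l$ and $y_l$ be the columns of $U$ and $V$, and put
$h_l=f_l^*(\Im M)f_l>0$. By \eqref{ward} and \eqref{coer}, $X=M$
satisfies
\begin{equation}
\label{b1}
\|X\|\leq C,\qquad\|X\Pi_l\|_2^2+\|\Pi_lX\|_2^2\leq C\nu_l,\qquad
|Xf_l|^2+|f_l^*X|^2\leq Ch_l .
\end{equation}
In particular, $h_l\leq C$. Define
\begin{equation}
\theta=\theta_j=\sum_l\nu_l^{-1}
\big(h_l+\|\Pi_lMU\|_2^2+\|U^*M\Pi_l\|_2^2\big).
\end{equation}
Then $\theta\leq C/K\leq1$ and $\sum_{j\in J}\theta_j\leq C$. It
therefore suffices to prove that
$|\EE\Delta_j|+\EE\Delta_j^2\leq C\kappa\theta$.

Put $\Lambda=\diag(h_l^{1/4})$, $\tU=U\Lambda^{-1}$,
$\tV=V\Lambda$, and $D=\sum_lh_l^{1/4}\nu_l^{-1/2}P_l$. Then
$H_j=\tV\tU^*+\tU\tV^*$, $\tV=D(I_L\otimes z_j)$, and
$\|D\|^2\leq C/K$. We claim that, for $X=M$,
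$X_1,X_2\in\{X,X^*\}$, and $\|T\|\leq1$,
\begin{gather}
\|\tU^*X\tU\|+\|X\tU\|+\|\tU^*X\|+\|XD\|_2+\|DX\|_2\leq C,
\label{b2}\\
\|DXD\|_2^2+\|DX_1TX_2D\|_2^2\leq C\theta,\label{b3}\\
\|DX\tU\|_2^2+\|\tU^*XD\|_2^2+\nu_l^{-1}\|U^*X\Pi_l\|_2^2
\leq C\theta .\label{b4}
\end{gather}
The bound \eqref{b2} follows from \eqref{b1}, which gives in
particular $|f_l^*Xf_k|^2\leq C\min\{h_l,h_k\}$. For \eqref{b3},
the $(l,k)$ blocks of $X$ and of $X_1TX_2$ have squared
Hilbert--Schmidt norm at most $C\min\{\nu_l,\nu_k\}$, so the
left-hand side is at most
$C\sum_{l,k}(h_lh_k)^{1/2}(\nu_l\nu_k)^{-1/2}\leq C\theta$. For
\eqref{b4},
\[
\|DM\tU\|_2^2=\sum_{l,k}\frac{h_k^{1/2}}{\nu_kh_l^{1/2}}|P_kMf_l|^2
\leq C\sum_{l,k}\frac{h_k^{1/2}|P_kMf_l|}{\nu_k}\leq C\theta .
\]
The second term is treated in the same way, and the third is part
of $\theta$.

\emph{Step 2: an approximate solution.}
The first term of $\cS_j[M]$ in \eqref{Sj} is
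$\Sigma=D\Sigma_0D$, where $\Sigma_0=(\tU^*M\tU)\otimes R_j$ has
norm at most $C$. The second is $\tU v\tU^*$, where
$v=\EE\tV^*M\tV$. Define
\begin{equation}
\hG=(M^{-1}+\Sigma)^{-1},\qquad
G=(Q+H_j-\cS_{J'}[M])^{-1}=(\hG^{-1}+\tU v\tU^*+H_j)^{-1}.
\end{equation}
For $C_0$ large enough,
\begin{equation}
\label{hat}
\hG=M-MD\Sigma_1DM,\qquad
\Sigma_1=\Sigma_0(I+DMD\Sigma_0)^{-1},\qquad\|\Sigma_1\|\leq C .
\end{equation}
It follows that \eqref{b1} and \eqref{b2}--\eqref{b4} hold for
$X=\hG$ as well, and that $g=\tU^*\hG\tU$ and $\hG$ satisfy
\begin{equation}
\label{b5}
\|\hG-M\|_1\leq C,\qquad
\|D(\hG-M)D\|_1+\|g-\tU^*M\tU\|\leq C\theta .
\end{equation}
With $W=[\tU\ \ \tV]$, the Woodbury formula and the corresponding
determinant identity read
\begin{equation}
\label{wood}
G=\hG-\hG W(\Xi_0+\Xi_1)^{-1}W^*\hG,\qquad
\frac{\det G^{-1}}{\det\hG^{-1}}=\det(I+\Xi_0^{-1}\Xi_1),
\end{equation}
where
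\[
\Xi_0=\begin{bmatrix}g&I\\I&0\end{bmatrix},\qquad
\Xi_0^{-1}=\begin{bmatrix}0&I\\I&-g\end{bmatrix},\qquad
\Xi_1=\begin{bmatrix}0&\tU^*\hG\tV\\
\tV^*\hG\tU&\tV^*\hG\tV-v\end{bmatrix}.
\]
The $(l,k)$ entry of $\tV^*X\tV$ is $z_j^*(DXD)^{lk}z_j$. Hence
\eqref{A1}, \eqref{A2}, and the preceding bounds give
\begin{equation}
\label{xi}
\|\Xi_0^{-1}\|\leq C,\qquad\|\EE\Xi_1\|\leq C\theta,\qquad
\EE\|\Xi_1\|^2\leq C\kappa\theta .
\end{equation}
By \eqref{b2} and \eqref{b3}, the quadratic forms $\|\hG\tV\|_2^2$
and $\|\tV^*\hG\|_2^2$ have mean at most $C$ and variance at most
$C\kappa\theta$. Let $\cG$ be the event that both exceed their
means by at most 1 and that $\|\Xi_0^{-1}\|\,\|\Xi_1\|\leq1/2$. By
Chebyshev's inequality, $\PP(\cG^c)\leq C\kappa\theta$. We write
$\EE_\cG$ for $\EE[\,\cdot\,1_\cG]$.

Join $M^{-1}$ to $\hG^{-1}$ by $M^{-1}+s\Sigma$, and $\hG^{-1}$ to
$G^{-1}$ by $\hG^{-1}+s^2\tU v\tU^*+sH_j$, where $0\leq s\leq1$.
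The imaginary part is at most $\Im Q$ along both paths, so
$\tr\log$ is a continuous logarithm of the determinant. Along the
second path, $\Xi_1$ is replaced by
$\diag(I,sI)\,\Xi_1\diag(I,sI)$, whose norm is no larger. We may
therefore expand $\tr\log(I+DMD\Sigma_0)$ and, on $\cG$,
$\tr\log(I+\Xi_0^{-1}\Xi_1)$ in power series. Since
$\tr M\Sigma=\frac12\tr M\cS_j[M]$, we obtain on $\cG$
\begin{equation}
\label{logdet}
\tr\log G^{-1}-\tr\log M^{-1}-\tfrac12\tr M\cS_j[M]
=\ell+O(\theta+\|\Xi_1\|^2),\qquad\ell=\tr\Xi_0^{-1}\Xi_1 .
\end{equation}

\emph{Step 3: the difference $G-M$.}
Let $\Pi'=\Pi-UU^*$ and $Y=\Pi'(G-M)\Pi'$. We claim that, for every
nonrandom $T$ with $\|T\|\leq1$ and every $b\in\{1,\ldots,L\}$,
\begin{equation}
\label{Y}
\|Y\|_1\leq C,\qquad\EE_\cG|\tr TY|^2\leq C\kappa\theta,\qquad
\EE_\cG\|Y\Pi_b\|_1^2\leq C\kappa\theta\nu_b .
\end{equation}
Since $\|\Sigma\|\leq C/K$, the block diagonal inequality in
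\eqref{coer} gives $-\Im G^{-1}\geq c\Pi'$, whence
$\|\Pi'G\Pi'\|\leq C$. As $G-\hG$ has rank at most $2L$, the first
bound follows from \eqref{b5}.

Next, $W\Xi_0^{-1}W^*=H_j-\tV g\tV^*$, and $\hG W$ and $W^*\hG$ are
bounded on $\cG$. Also, $\hG-M=-\hG\Sigma M$ differs from
$-\hG\,\EE[\tV g\tV^*]\,\hG$ by $O(\theta^{1/2})$ in trace norm, by
\eqref{b2}, \eqref{b3}, \eqref{hat}, and \eqref{b5}. Thus
\eqref{wood} yields, on $\cG$,
\[
\|G-M-Y_0\|_1\leq C(\|\Xi_1\|+\theta^{1/2}),\qquad
Y_0=\hG\big(\tV g\tV^*-\EE\tV g\tV^*-H_j\big)\hG .
\]
In view of \eqref{xi}, it is enough to prove the last two bounds of
\eqref{Y} for $Y_0$, with $\EE$ in place of $\EE_\cG$.

The variance of $\tr(T\hG\tV g\tV^*\hG)$ is at most
$C\kappa\|D\hG T\hG D\|_2^2\leq C\kappa\theta$. The quantity
$\tr(T\hG H_j\hG)$ is the sum of the linear forms
$y_l^*\hG T\hG f_l$ and $f_l^*\hG T\hG y_l$, each of which has
second moment at most $Ch_l/\nu_l$. This gives the second bound.

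For the third, $Y_0\Pi_b$ is a signed sum of the rank one matrices
\[
(f_k^*\hG f_l)\,\hG y_ky_l^*\hG\Pi_b,\qquad
\hG f_ly_l^*\hG\Pi_b,\qquad\hG y_lf_l^*\hG\Pi_b,
\]
and of the expectations of those of the first kind. For $T\geq0$,
\eqref{A1} and \eqref{A2} give
$\EE(z_j^*Tz_j)^2\leq C\kappa(\tr T)^2$. Hence, by \eqref{b1},
$\EE|\hG y_k|^4\leq C\kappa$ and
$\EE|y_l^*\hG\Pi_b|^4\leq C\kappa(\nu_b/\nu_l)^2$. The expected
squared norm of a matrix of the first or second kind is therefore
at most $C\kappa h_l\nu_b/\nu_l$. For the third kind it is at most
$C\kappa|f_l^*\hG\Pi_b|^2\leq C\kappa\theta\nu_b$, by \eqref{b4}.
Jensen's inequality takes care of the expectations, and \eqref{Y}
follows.

\emph{Step 4: passage to the exact solution.}
By \eqref{Sj}, $\cS_{J'}[G-M]=\cS_{J'}[Y]=\Omega^{1/2}\cB\Omega^{1/2}$,
where
\[
\cB=\frac1K\sum_{i\in J'}\big(u_i(Y)\otimes R_i+U_iv_i(Y)U_i^*\big)
=\Pi'\cB\Pi' .
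\]
This matrix satisfies, for every nonrandom $x\in\CC^d$,
\begin{equation}
\label{B}
\|\Pi_l\cB\Pi_k\|\leq\frac{\chi}{K}\|\Pi_lY\Pi_k\|_1,\qquad
\EE_\cG|\cB x|^2\leq\frac{C\kappa\theta}{K^2}|x|^2 .
\end{equation}
The first inequality is immediate. In the second, the terms
$U_iv_i(Y)U_i^*$ act on mutually orthogonal subspaces, and
\eqref{Y} applies to each entry of $v_i(Y)$. For the other terms we
use the little Grothendieck theorem \cite[Section~5]{Pi}: if a
nonnegative Hermitian form in finitely many variables $t_i$ is at
most $\max_i|t_i|^2$, then it is at most
$(4/\pi)\sum_i\pi_i|t_i|^2$ for some probability vector $(\pi_i)$.
For fixed $l$ and $k$, \eqref{Y} gives
$\EE_\cG|\sum_it_iu_i(Y)_{lk}|^2\leq C\kappa\theta\max_i|t_i|^2$.
Applying the theorem to this form and summing over coordinates, we
get, for all vectors $a_i$,
\[
\EE_\cG\Big|\sum_iu_i(Y)_{lk}\,a_i\Big|^2
\leq C\kappa\theta\sum_i\pi_i|a_i|^2
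\leq C\kappa\theta\max_i|a_i|^2 .
\]
Taking for $a_i$ the image under $R_i$ of the $k$-th block of $x$
completes the proof of \eqref{B}.

By \eqref{Y} and \eqref{B}, $\|\cB\|\leq1/8$ if $C_0$ is large
enough. The matrices $Q_s=Q+H_j+s\cS_{J'}[Y]$, $0\leq s\leq1$, then
satisfy $-\Im Q_s\geq-\frac34\Im Q\geq\frac14\Omega$; in
particular, $\Im Q_s<0$. Now $G=(Q_1-\cS_{J'}[G])^{-1}$ and
$\Im G>0$. The uniqueness in Theorem~1 therefore gives
$G=M_{J'}(Q_1)$.

Let $\bG=\Omega^{1/2}(Q_1+\bH_{J'})^{-1}\Omega^{1/2}$. By
\eqref{ward}, $\|\bG\|\leq4$ and $\bG\bG^*\leq4\Im\bG$. Integrating
the derivative of $\Psi_{J'}(Q_s)$ gives
$\Psi_{J'}(Q_0)-\Psi_{J'}(Q_1)=-\sum_{k\geq1}k^{-1}\Tr(\cB\bG)^k$.
Since $\|\cB\bG\|\leq1/2$, we deduce that
\begin{equation}
\label{taylor}
\big|\Psi_{J'}(Q_0)-\Psi_{J'}(Q_1)+\tr G\cS_{J'}[Y]\big|
\leq\Tr\cB\bG\bG^*\cB^*
\leq4\tr\big(\cB\Omega^{1/2}(\Im M+\Im Y)\Omega^{1/2}\cB^*\big).
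\end{equation}
The matrix $\Omega^{1/2}(\Im M)\Omega^{1/2}$ is nonrandom and
nonnegative, with trace at most $CK$. By \eqref{B}, its
contribution to \eqref{taylor} has $\EE_\cG$ at most
$C\kappa\theta$. The contribution of $\Im Y$ is at most
\[
4\|\cB\Omega^{1/2}\|^2\|Y\|_1\leq C\sum_b\nu_b^{-1}\|Y\Pi_b\|_1^2 .
\]
Similarly,
\begin{equation}
\label{quad}
|\tr Y\cS_{J'}[Y]|\leq
C\sum_{l,k}\frac{\|\Pi_kY\Pi_l\|_1\|\Pi_lY\Pi_k\|_1}
{(\nu_l\nu_k)^{1/2}}\leq C\sum_b\nu_b^{-1}\|Y\Pi_b\|_1^2 .
\end{equation}
By \eqref{Y}, the last sum has $\EE_\cG$ at most $C\kappa\theta$.

\emph{Step 5: conclusion.}
By \eqref{psi} and the symmetry of $\cS_{J'}$,
\begin{align*}
\Psi_{J'}(Q_1)-\tr G\cS_{J'}[Y]
&=\tr\log G^{-1}+\tfrac12\tr M\cS_{J'}[M]-\tfrac12\tr Y\cS_{J'}[Y],\\
\Psi_J(Q)
&=\tr\log M^{-1}+\tfrac12\tr M\cS_{J'}[M]+\tfrac12\tr M\cS_j[M].
\end{align*}
Subtract these identities and use \eqref{xi}, \eqref{logdet},
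\eqref{taylor}, and \eqref{quad}. This shows that
$\varrho=\Delta_j-\Im\ell$ satisfies
$\EE_\cG|\varrho|\leq C\kappa\theta$. By \eqref{xi},
$|\EE\ell|\leq C\theta$ and $\EE|\ell|^2\leq C\kappa\theta$.
Consequently,
\[
\EE|\varrho|1_{\cG^c}\leq\pi L\,\PP(\cG^c)
+\big(\EE|\ell|^2\,\PP(\cG^c)\big)^{1/2}\leq C\kappa\theta ,
\]
and $|\EE\Delta_j|\leq C\kappa\theta$. Lastly,
$\Delta_j^2\leq|\Delta_j|\,|\ell|+\pi L|\varrho|$ implies
$\Delta_j^2\leq|\ell|^2+2\pi L|\varrho|$, so that
$\EE\Delta_j^2\leq C\kappa\theta$. The lemma is proved.

\medskip
The third lemma deals with one round of replacements. Put
$\varepsilon=1/(512L)$.

\head{Lemma 3.}
Take the weights $I_L$. Let $A$ be nonrandom and Hermitian, let $J$
have $r\geq1$ elements, and let $\widehat J$ be a uniformly random
subset of $J$ with $k=\lceil\varepsilon r\rceil$ elements,
independent of $Z$. Then
\[
\Delta=\cN\big(A+H_{\widehat J}+\bH_{J\smallsetminus\widehat J}\big)
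-\cN(A+\bH_J)
\]
satisfies $\EE e^{c|\Delta|}\leq e^{C\kappa}$.

\head{Proof.}
By Fubini's theorem, $A-sI$ satisfies the integrability hypothesis
of Lemma~1 for almost every real $s$. Both counts are right
continuous in $s$. By Fatou's lemma, we may therefore assume that
$A$ itself satisfies the hypothesis. It suffices to show that, for
a suitable constant $C_1$,
\begin{equation}
\label{tail}
(\forall K\geq C_1\kappa)\quad
\PP(|\Delta|>CK)\leq Ce^{-K/(16L)} .
\end{equation}
Fix such a $K$. If $r\leq K$, then \eqref{tail} follows from
\eqref{rank}. Otherwise, $k\leq2\varepsilon r$ for $C_1$ large.
Apply the congruence of Lemma~1, which does not change $\Delta$,
and keep the notation $A$ for $\cD A\cD^*$. From now on, $\nu$ and
$\cE$ are those of Lemma~1, and $M_0=M_J(A-\imath\cE)$.

We generate $\widehat J$ by first choosing a uniformly random set
$J^*\subset J$ with $2k$ elements, and then drawing
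$j_1,\ldots,j_k$ from $J^*$ without replacement. The numbers
$x_j=K\tr\nu^{-1}u_j(\Im M_0)$ lie in $[0,L]$ by \eqref{ward}, and
their sum over $J$ is at most $2LK$ by \eqref{tuned}. If the
elements of $J^*$ are drawn one at a time, each $x_j/L$ has
conditional mean at most $4K/r$. Since $e^x\leq1+2x$ on $[0,1]$, we
get $\EE\exp(\sum_{j\in J^*}x_j/L)\leq e^{32\varepsilon K}$. Hence
$\sum_{j\in J^*}x_j\leq K/8$, except with probability
$e^{-K/(16L)}$. Condition on a set $J^*$ with this property, and
put $J^\circ=J\smallsetminus J^*$.

For $0\leq s\leq k$, let
\[
J_s=J\smallsetminus\{j_1,\ldots,j_s\},\qquad
Q_s=A+H_{j_1}+\cdots+H_{j_s}-\imath\cE,\qquad M_s=M_{J_s}(Q_s).
\]
At $s=0$, the three matrices
\begin{equation}
\label{three}
\beta(\rho(\Im M_s)),\qquad\beta(u_J(\Im M_s)),\qquad
\beta(u_{J^\circ}(\Im M_s))
\end{equation}
are within $1/K+1/8\leq1/4$ of $I_L$. Let $s_*$ be the first $s$ at
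which one of them is farther than $1/2$ from $I_L$, with $s_*=k$ if
there is no such $s$.

Condition on the indices and the columns drawn up to a time
$s<s_*$. For a nonrandom Hermitian $T$ with $\|T\|\leq1$, put
$Q(\zeta)=Q_s+\zeta\cE^{1/2}T\cE^{1/2}$. The matrix function
$\Im M_{J_s}(Q(\zeta))$ is positive and harmonic for $|\zeta|<1$.
By Harnack's inequality, it lies between $\frac13\Im M_s$ and
$3\Im M_s$ when $|\zeta|\leq1/2$. Since
$J^\circ\subset J_s\subset J$, the conditions \eqref{bal} hold for
$J_s$ and every such $Q(\zeta)$. For $j\in J_s$, set
\[
\varphi_j(\zeta)=\Psi_{J_s\smallsetminus\{j\}}(Q(\zeta)+H_j)
-\Psi_{J_s}(Q(\zeta)).
\]
If $j_{s+1}=j$, the next increment of $\Im\Psi_{J_s}(Q_s)$ is
$\Im\varphi_j(0)$, and that of $\tr(T\cE^{1/2}M_s\cE^{1/2})$ is
\[
\varphi_j'(0)=\frac{2\imath}{\pi}\int_0^{2\pi}
e^{-\imath\phi}\,\Im\varphi_j(e^{\imath\phi}/2)\,d\phi .
\]
The index $j_{s+1}$ is uniform on more than $k$ elements of $J_s$,
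and the columns not yet drawn retain their original laws. By
Lemma~2, both increments are bounded by $C$, and their conditional
means and second moments are $O(\kappa/k)$. Thus the real or
imaginary part $x$ of either increment satisfies, conditionally,
$\EE e^{\pm x}\leq e^{C\kappa/k}$. It follows that each of the real
quantities
\begin{equation}
\label{track}
\Im\Psi_{J_s}(Q_s),\qquad\Re\tr(T\cE^{1/2}M_s\cE^{1/2}),\qquad
\Im\tr(T\cE^{1/2}M_s\cE^{1/2})
\end{equation}
changes by at most $K/(4L)$ between times $0$ and $s_*$, except
with probability $2e^{C\kappa-K/(4L)}$.

We use this for $T=I$, and for $T=t\otimes I$ on each of
$\CC^L\otimes\CC^m$, $\CC^L\otimes\CC^J$, and
$\CC^L\otimes\CC^{J^\circ}$, where $t$ runs through an orthonormal
basis of the Hermitian $L\times L$ matrices. For the latter
choices, the last quantity in \eqref{track} is, up to an additive
constant, $K$ times the coordinate along $t$ of the corresponding
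matrix in \eqref{three}. For $C_1$ large, all these bounds hold
together except with probability $Ce^{-K/(16L)}$. Each matrix in
\eqref{three} has then moved by at most $1/4$ at time $s_*$, which
forces $s_*=k$. By \eqref{tuned}, we also have
$\Im\tr\cE M_k\leq CK$. Applying \eqref{count} at times $0$ and $k$
gives $|\Delta|\leq CK$, and \eqref{tail} is proved.

\head{Proof of Theorem 2.}
Start with $J=\{1,\ldots,N\}$ and apply Lemma~3 repeatedly. In each
round, condition on the previous rounds and absorb the columns
already drawn into $A$. Each round multiplies the number of
remaining columns by at most $1-\varepsilon$. After at most
$C\log(2+N/\kappa)$ rounds, no more than $\kappa$ columns remain.
By \eqref{rank}, replacing them changes $\cN$ by at most $L\kappa$.
The final matrix is $A+H$, whatever the order of replacement.
Multiplying the conditional bounds of Lemma~3 gives \eqref{thm2}.

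\head{Proof of Theorem 3.}
Write $X=S+\Gamma(I_L\otimes Z)\Theta$, where
$\Gamma=[\Gamma_1\ \cdots\ \Gamma_L]$ and $\Theta$ is formed by
stacking the $\Theta_l$'s. Let $H$ be as in \eqref{H} with $d_0=0$.
For $x\geq0$, put
\[
\mathcal C=\begin{bmatrix}\Gamma&0\\0&\Theta^*\end{bmatrix},\qquad
A_x=\begin{bmatrix}0&S\\S^*&0\end{bmatrix}-\sqrt{nx}\,I_{p+n}.
\]
The positive eigenvalues of $A_x+\mathcal CH\mathcal C^*$
correspond to the singular values of $X$ that exceed $\sqrt{nx}$.
Hence $\cN(A_x+\mathcal CH\mathcal C^*)=n+pF^{\hR}(x)$, and
likewise $\cN(A_x+\mathcal C\bH\mathcal C^*)=n+pF(x)$. By block
elimination, the matrices
\[
\begin{bmatrix}A_x&0&\mathcal C\\0&H&-I\\\mathcal C^*&-I&0
\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}A_x+\mathcal CH\mathcal C^*&0&0\\0&0&-I\\0&-I&0
\end{bmatrix}
\]
are congruent, and the same is true with $\bH$ in place of $H$.
After a permutation of the coordinates, Theorem~2 applies to the
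first of them. Therefore
\begin{equation}
\label{point}
\EE\exp\big(cp\,|F^{\hR}(x)-F(x)|\big)\leq(2+N/\kappa)^{C\kappa}.
\end{equation}
By Fatou's lemma, this bound also holds for the left limits at $x$.

Put $x_0=0$ and
$x_{i+1}=\inf\{x\mid pF(x)\geq pF(x_i)+\kappa\}$. Since
$p(1-F(0))\leq n$, at most $1+n/\kappa$ of these points are finite.
Moreover, $p(F(x_{i+1}-)-F(x_i))\leq\kappa$, including when
$x_{i+1}=+\infty$. By monotonicity, $p\|F^{\hR}-F\|_\infty$ exceeds
by at most $\kappa$ the largest of the numbers
$p|F^{\hR}(x_i\pm)-F(x_i\pm)|$. Now \eqref{point}, Markov's
inequality, and a union bound give \eqref{main}.

\head{Proof of Proposition 1.}
We truncate the entries without changing their means or variances.
For an entry $\xi=\xi_{ij}$, let
\[
s=\EE|\xi|^21_{\{|\xi|^2>n_*\}},\qquad
a=\EE\xi1_{\{|\xi|^2>n_*\}},\qquad s'=s+2|a|^2 .
\]
Then $s\leq\delta\leq1$, $|a|\leq s/\sqrt{n_*}$, and
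$s\leq s'\leq3s$. Hence there is a random variable $\omega$ with
mean $a$ which has modulus $\sqrt{n_*}$ with probability $s'/n_*$
and vanishes otherwise. Take these variables independent of each
other and of the $\xi_{ij}$'s, and set
$\xi'=\xi1_{\{|\xi|^2\leq n_*\}}+\omega$. Then $\xi'$ is
standardized, $\PP(\xi'\neq\xi)\leq4\delta/n_*$, and
$1\leq\EE|\xi'|^4\leq32n_*\delta$.

The modified model has the same $F$. By \eqref{kap}, Theorem~3
applies to it with $\kappa=64\chi^2n_*\delta$. The number of
modified entries is a sum of independent indicators with mean at
most $4n_*\delta$, so it exceeds $8n_*\delta+t$ with probability at
most $e^{-t}$. Each modified entry perturbs $X$ by a matrix of rank
at most $L$, and hence changes $pF^{\hR}$ by at most $L$. This
gives \eqref{two}.

\head{Proof of Proposition 2.}
(i) The variable $pF^{\hR}(1/n)$ is binomial with parameters $n$
and $1-e^{-1}$. It takes any given value with probability
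$O(n^{-1/2})$, and the claim follows.

(ii) Here $F$ is supported on $[0,4]$. Call an entry large if its
modulus exceeds $4\sqrt n$. The number of large entries is
binomial, with mean of order $n^{2-r/2}$. The expected number of
those that share a row or a column with another large entry is
$O(n^{3-r})=o(n^{2-r/2})$. With probability tending to one, the
number $k$ of the remaining large entries is therefore of order
$n^{2-r/2}$.

After a permutation, their rows and columns form a $k\times k$
submatrix of $X$ with these entries on the diagonal. Given the
positions of all the large entries, the off-diagonal part of this
submatrix has expected squared Hilbert--Schmidt norm at most $k^2$.
The conditional expected number of its singular values above
$\sqrt n$ is thus at most $k^2/n=o(k)$. By Weyl's inequality, with
probability tending to one the submatrix, and therefore $X$, has at
least $k/2$ singular values above $3\sqrt n$. Then $\hR$ has at
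least $k/2$ eigenvalues above 9, whereas $F(9)=1$.

\begin{thebibliography}{99}
\small

\bibitem{AEK}
J. Alt, L. Erd\H{o}s, and T. Kr\"uger, Local law for random Gram
matrices, \emph{Electron. J. Probab.}, vol. 22, 2017.

\bibitem{BHZ}
Z. D. Bai, J. Hu, and W. Zhou, Convergence rates to the
Marchenko--Pastur type distribution, \emph{Stochastic Process.
Appl.}, vol. 122, 2012.

\bibitem{BS}
Z. D. Bai and J. W. Silverstein, Exact separation of eigenvalues of
large dimensional sample covariance matrices, \emph{Ann. Probab.},
vol. 27, 1999.

\bibitem{BBH}
A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Matrix
concentration inequalities and free probability, \emph{Invent.
Math.}, vol. 234, 2023.

\bibitem{BM}
M. Banna and T. Mai, Berry--Esseen bounds for the multivariate
$\mathcal B$-free CLT and operator-valued matrices, \emph{Trans.
Amer. Math. Soc.}, vol. 376, 2023.

\bibitem{BLZ}
P. Bourgade, P. Lopatto, and O. Zeitouni, Optimal rigidity and
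maximum of the characteristic polynomial of Wigner matrices,
arXiv:2312.13335.

\bibitem{Ch}
C. Cheng, Dimension-free spectral laws and the risk of spectral
filters, arXiv:2611.21254.

\bibitem{CM}
C. Cheng and A. Montanari, Dimension free ridge regression,
\emph{Ann. Statist.}, vol. 52, 2024.

\bibitem{DS}
R. B. Dozier and J. W. Silverstein, On the empirical distribution
of eigenvalues of large dimensional information-plus-noise-type
matrices, \emph{J. Multivariate Anal.}, vol. 98, 2007.

\bibitem{EKN}
L. Erd\H{o}s, T. Kr\"uger, and Y. Nemish, Local laws for
polynomials of Wigner matrices, \emph{J. Funct. Anal.}, vol. 278,
2020.

\bibitem{FMPW}
Z. Fan, R. Ma, E. Paquette, and Z. Wang, Anisotropic local law for
non-separable sample covariance matrices, arXiv:2602.17960.

\bibitem{GT}
F. G\"otze and A. Tikhomirov, On the rate of convergence to the
Marchenko--Pastur distribution, arXiv:1110.1284.

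\bibitem{Gu}
L. Gurvits, Classical complexity and quantum entanglement,
\emph{J. Comput. System Sci.}, vol. 69, 2004.

\bibitem{HT}
U. Haagerup and S. Thorbj{\o}rnsen, A new application of random
matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group,
\emph{Ann. of Math.}, vol. 162, 2005.

\bibitem{HLN}
W. Hachem, P. Loubaton, and J. Najim, Deterministic equivalents for
certain functionals of large random matrices, \emph{Ann. Appl.
Probab.}, vol. 17, 2007.

\bibitem{HRS}
J. W. Helton, R. Rashidi Far, and R. Speicher, Operator-valued
semicircular elements: solving a quadratic matrix equation with
positivity constraints, \emph{Int. Math. Res. Not.}, 2007.

\bibitem{HHB}
C. Hu, J. Hu, and Z. D. Bai, Local laws and edge universality for
noncentral sample covariance matrices, arXiv:2608.27307.

\bibitem{KY}
A. Knowles and J. Yin, Anisotropic local laws for random matrices,
\emph{Probab. Theory Related Fields}, vol. 169, 2017.

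\bibitem{LAP}
H. Liu, A. Aue, and D. Paul, On the Mar\v{c}enko--Pastur law for
linear time series, \emph{Ann. Statist.}, vol. 43, 2015.

\bibitem{LY}
C. Lu and X. Yue, On the eigenvalue rigidity of the Laguerre
unitary ensemble, arXiv:2607.11547.

\bibitem{MM}
R. Ma and T. Misiakiewicz, The anisotropic local law for sample
covariance matrices under quadratic-form concentration,
arXiv:2609.09440.

\bibitem{MS}
J. A. Mingo and R. Speicher, \emph{Free Probability and Random
Matrices}. New York: Springer, 2017.

\bibitem{Pi}
G. Pisier, Grothendieck's theorem, past and present, \emph{Bull.
Amer. Math. Soc.}, vol. 49, 2012.

\bibitem{SC}
J. W. Silverstein and P. L. Combettes, Spectral theory of large
dimensional random matrices applied to signal detection, technical
report, 1990 (posted on arXiv in December 2022). Short version in
\emph{IEEE Trans. Signal Process.}, vol. 40, pp. 2100--2105, 1992.

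\bibitem{SW}
P. von Soosten and S. Warzel, Random characteristics for Wigner
matrices, \emph{Electron. Commun. Probab.}, vol. 24, 2019.

\bibitem{SV}
R. Speicher and C. Vargas, Free deterministic equivalents,
rectangular random matrix models, and operator-valued free
probability theory, \emph{Random Matrices Theory Appl.}, vol. 1,
2012.

\bibitem{WCDS}
S. Wagner, R. Couillet, M. Debbah, and D. T. M. Slock, Large system
analysis of linear precoding in correlated MISO broadcast channels
under limited feedback, \emph{IEEE Trans. Inform. Theory}, vol. 58,
2012.

\bibitem{Ya}
F. Yang, Edge universality of separable covariance matrices,
\emph{Electron. J. Probab.}, vol. 24, 2019.

\end{thebibliography}

\end{document}
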